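\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\err}{\mathit{err}}
\newcommand{\risk}{\mathit{risk}}
\newcommand{\poi}{\mathit{poi}}

\title{The Rate of Instance Optimal Learning under Every Symmetry Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much it helps, when learning a discrete distribution in $\ell_1$ distance, to be told the shape of the distribution in advance. Valiant and Valiant showed that on an unstructured domain this advantage vanishes as the sample grows. We determine its size on \emph{every} countably infinite structured domain. Let $G$ be any group of permutations of the domain, and let $F_G(n)$ count the samples of size at most $n$ up to reordering and up to $G$. For all large $n$, the smallest additive error with which one algorithm can match, on every distribution, the best algorithm that knows the distribution up to $G$ is
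\[
\Theta\left(\log^{-1/2}\Big(e+\frac{n}{\log F_G(n)}\Big)\right),
\]
with constants that do not depend on $G$.

We also list the rates that occur. If the domain is a hierarchy with $d$ levels and $b$ points in each bottom node, the rate is $\Theta\big((b/\log^{(d)}n)^{1/2}\big)$, where $\log^{(d)}$ is the $d$-fold logarithm, and it is attained by an explicit extension of the Good--Turing estimator. The sample size at which prior knowledge stops mattering is therefore a tower of exponentials of height exactly $d$. On every other domain, including ordered sets and sets of pairs, prior knowledge never stops mattering, even if we allow any constant factor in both the error and the sample size.
\end{abstract}

\section{Introduction}

What is it worth to know the shape of a distribution before trying to learn it? For a domain with no structure, Valiant and Valiant~\cite{VV16} showed that it is worth almost nothing. A single algorithm learns every distribution as accurately as an algorithm that is handed the unlabeled vector of true probabilities, up to an additive term that tends to zero with the sample size.

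Most domains do have structure. Species are grouped into genera, measurements are ordered, and bigrams are pairs of words. On such a domain, the shape of a distribution is what remains when we forget the names of the elements and keep the structure. This is the kind of information that hierarchical and relational priors are meant to supply. Can it, too, be replaced by data? If so, by how much data? Two examples show that structure changes the problem.

\begin{example}\label{ex:genus}
Each observation is a species together with its genus. There are many genera, of two kinds. The species in one kind are slightly more frequent than those in the other, but no single genus yields enough observations to reveal its kind. Every genus also contains a few abundant species, whose frequencies form a ``bar code'' unique to it. An algorithm that knows the shape can read the bar code and look up the kind. An algorithm that does not know the shape sees each bar code once, and learns nothing from it. Since a bar code needs only $\mathrm{polylog}(n)$ observations, such an algorithm is in effect working with samples of size $\mathrm{polylog}(n)$.
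\end{example}

\begin{example}\label{ex:order}
The domain is ordered, and the distribution has $n/K$ atoms with irregular probabilities between $K/2n$ and $3K/2n$, for a large constant $K$. The shape is the list of these probabilities from left to right. An algorithm that has this list can align the observed counts to it, as one aligns a read to a reference genome, and so recover most of the probabilities exactly. Without the list, a relative error of order $1/\sqrt K$ is unavoidable, however large $n$ is.
\end{example}

To treat all structures at once, let $\Omega$ be a countably infinite domain and let $G$ be an arbitrary group of permutations of $\Omega$, thought of as the relabelings that respect the structure. For an algorithm $A$ that maps $n$ independent draws to a labeled vector, let $\risk(A,p)$ be its expected $\ell_1$ error on the distribution $p$. Define
\[
\opt_G(p,n)=\inf_A\,\sup_{g\in G}\,\risk(A,gp),\qquad
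\err_G(n)=\inf_A\,\sup_p\,\big[\risk(A,p)-\opt_G(p,n)\big].
\]
Thus $\opt_G(p,n)$ is the error achievable by an \emph{oracle} that knows $p$ up to $G$, and $\err_G(n)$ is the price of knowing nothing. The main theorem of~\cite{VV16} says that $\err_G(n)\to0$ when $G$ is the full symmetric group.

We show that $\err_G(n)$ is determined by a counting problem. The \emph{fingerprint} of a sample is its multiset of elements, considered up to $G$. Let $F_G(n)\le\infty$ be the number of fingerprints of size at most $n$, and put
\[
\Gamma_G(n)=\log\Big(e+\frac{n}{\log F_G(n)}\Big).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that for every group $G$ of permutations of a countably infinite set, and all $n\ge n_0(G)$,
\[
\frac{c_1}{\sqrt{\Gamma_G(n)}}\ \le\ \err_G(n)\ \le\ \frac{c_2}{\sqrt{\Gamma_G(n)}}.
\]
\end{theorem}

For the symmetric group, fingerprints are integer partitions, so $\log F_G(n)=\Theta(\sqrt n)$ and the rate is $1/\sqrt{\log n}$. The next theorem describes all the other possibilities.

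\begin{theorem}\label{thm:rates}
For every such group $G$, exactly one of the following holds.
\begin{enumerate}
\item We have $\log F_G(n)=o(n)$, and there are integers $d,b\ge1$ such that for all large $n$,
\[
\err_G(n)=\Theta\Big(\sqrt{b/\log^{(d)}n}\Big),
\]
with absolute constants. Every pair $(d,b)$ occurs.
\item We have $\log F_G(n)\ge n/20$ for all large $n$. For every $C\ge1$ and all large $n$, every algorithm $A$ using at most $Cn$ samples has $\risk(A,p)\ge C\cdot\opt_G(p,n)+c$ for some $p$, where $c>0$ depends only on $C$.
\end{enumerate}
\end{theorem}

The groups in the first case are the symmetry groups of hierarchies, and $d$ and $b$ are the depth and width of the hierarchy (Section~\ref{sec:classify}). Some instances follow.

\begin{center}
\begin{tabular}{lll}
Domain & Relabelings & Order of $\err_G(n)$\\ \hline
Species & all & $1/\sqrt{\log n}$\\
Species at $b$ known sites & the same at every site & $\sqrt{b/\log n}$\\
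Species within genera & preserving the grouping & $1/\sqrt{\log\log n}$\\
Species within genera within families & preserving both groupings & $1/\sqrt{\log\log\log n}$\\
Rational numbers & increasing & $1$\\
Pairs of words & renaming the words & $1$
\end{tabular}
\end{center}

These results mark out the scope of the conclusion drawn in~\cite{VV16}, that assumptions about shape do not help for large samples. The conclusion holds for every hierarchy, but the sample size beyond which the advantage is at most $\eps$ is a tower of $d$ exponentials with $\Theta(b/\eps^2)$ at the top. For every other structure it fails. There are no intermediate cases: no domain has rate $(\log n)^{-1/3}$, for instance, or $1/\log^* n$. We stress that the group is fixed as $n$ grows. The constants in the theorems are universal, but the point at which the bounds take hold depends on $G$.

\subsection{Our Approach}

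The algorithm of~\cite{VV16} first reconstructs the unlabeled distribution and then labels it. Example~\ref{ex:genus} shows the difficulty with that plan on a structured domain: the oracle may rely on features that carry a vanishing share of the mass, which an approximate reconstruction is free to miss. Our algorithm does not reconstruct the shape. It cuts the hierarchy at the places where a heavily sampled node has lightly sampled children. Below such a cut, it groups together the points that have the same count and the same \emph{context}, meaning that the rest of the light subtree looks the same from each of them. The oracle cannot tell the members of a group apart, so it can do no better than to give them their median probability. On the other hand, under Poisson sampling the context of a point is independent of its own count. This lets us estimate the power sums of the probabilities in each group by a Good--Turing identity, and hence approximate the median.

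The lower bound for hierarchies follows Example~\ref{ex:genus}. Each node receives an address that identifies it among its siblings. Addresses are exponentially cheaper than what they index, so each level replaces the effective sample size by a power of its logarithm. At the bottom we hide one bit per group of leaves, using two distributions with matching moments and different medians.

To pass from hierarchies to all groups we use classification theorems from model theory. They imply that a domain which is not a hierarchy contains an order or a grid. In both cases only exponentially many alignments of the sample to the shape are possible. Random probabilities rule out all alignments that are far from the true one, as in Example~\ref{ex:order}.

\subsection{Related Work}

Competing with a rule that knows the parameters up to permutation goes back to Robbins's compound decision theory~\cite{Rob51}; see~\cite{GR09,LH25} for modern treatments. For distribution estimation in KL divergence, Orlitsky and Suresh~\cite{OS15} proved competitive guarantees for variants of the Good--Turing estimator~\cite{Good53}. Han, Niles-Weed, Shen and Wu~\cite{HNSW25} obtained the optimal regret up to logarithmic factors. These works, like~\cite{VV16}, concern the full symmetric group. For that group, the small number of fingerprints is central to~\cite{OSZ03,ADOS17}, and Hao and Orlitsky~\cite{HO20} relate competitive KL loss to the entropy of the fingerprint.

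\medskip
\noindent\textbf{Structured domains.}
Falahatgar et al.~\cite{FOOP20} study $N$-gram smoothing from a competitive standpoint, a direction also raised in~\cite{HNSW25}. Raghunathan, Valiant and Zou~\cite{RVZ17} estimate the unseen part of several populations. Wu, Weinstein and Blei~\cite{WWB25} build empirical Bayes methods from general probabilistic symmetries. Our aim is different: matching upper and lower bounds against the optimal oracle, for an arbitrary group and with no assumption on the distribution.

\medskip
\noindent\textbf{Relation to earlier techniques.}
The comparison with the median of a set of indistinguishable points comes from~\cite{VV16}. Polynomial approximation and moment matching are standard tools in this area~\cite{VV11,WY16,HJW18}. Grouping observations by a context that omits the observation itself is the idea behind the universal denoiser of Weissman et al.~\cite{DUDE}. Our alignment argument resembles the self-matching property of synchronization strings~\cite{HS17}. The classification of domains is due to Baldwin and Shelah~\cite{BS85}, Lachlan~\cite{Lac92} and Bodor~\cite{Bod}, and we use it as a black box. Braunfeld~\cite{Bra} linked it to the number of orbits on finite sets, where iterated logarithms also appear, and our Lemma~\ref{lem:count} is a coarse multiset analog of his estimates. Multiplicities matter here, since the ordered rationals have just one orbit on sets of each size. Model-theoretic stability has appeared in learning theory before, notably in private learning~\cite{ALMM19}.

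\subsection{Definitions}

Logarithms are natural unless marked. The symbols $\log^{(d)}$ and $\exp^{(d)}$ denote $d$-fold iterates, equal to the identity when $d=0$. We write $\poi(\lambda,j)=e^{-\lambda}\lambda^j/j!$. A sample is recorded by its \emph{count vector} $N=(N_x)_{x\in\Omega}$, of total $|N|$, so fingerprints are the $G$-orbits of count vectors. Unsubscripted $O,\Omega,\Theta$ hide absolute constants. The notations $o(\cdot)$ and $\mathrm{polylog}$, and the phrase ``for large $n$'', may depend on the group.

Replacing an output of norm greater than $2$ by zero reduces the error. By convexity, so does averaging over the order of the sample and over internal randomness. In the infima above we may therefore restrict to functions of $N$ with outputs of norm at most $2$. The risk of such a function is $O(n)$-Lipschitz in $p$, and hence so is $\opt_G(p,n)$. The following fact is immediate from this continuity and the definitions.

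\begin{fact}\label{fact:mono}
Neither $\opt_G$, $\err_G$ nor $F_G$ changes if $G$ is replaced by its closure under pointwise convergence in $\Sym(\Omega)$. If $H\le G$, then $\err_G\le\err_H$ and $F_G\le F_H$. If $G'$ is the group induced by $G$ on an invariant subset, then $\err_G\ge\err_{G'}$ and $F_G\ge F_{G'}$.
\end{fact}

\section{Classifying the domain}\label{sec:classify}

This section reduces an arbitrary group to two concrete situations. The first is a hierarchy.

\begin{definition}
A \emph{template} is a finite rooted tree in which each vertex has a finite set of \emph{slots}, nonempty at the leaves. It generates a tree of typed \emph{nodes}: the root has the type of the template's root, and a node of type $\tau$ has countably infinitely many children of type $\tau'$ for each child $\tau'$ of $\tau$. A \emph{point} is a node together with a slot of its type. The \emph{tree group} of the template consists of the type-preserving automorphisms of this rooted tree, acting on points and leaving slots unchanged. Its \emph{depth} $d$ is the height of the template. Its \emph{width} $b$ is the largest number of slots at a vertex of depth $d$.
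\end{definition}

The simplest template is a path of length $d$ with $b$ slots at the leaf and none elsewhere. Its points form the set $\N^d\times[b]$. Let $V_{d,b}$ be the group obtained from its tree group by also allowing the slots of each leaf to be permuted independently. Thus $V_{0,b}=\Sym([b])$ and $V_{d,b}=V_{d-1,b}\wr\Sym(\N)$. Here the wreath product $H\wr\Sym(\N)$ acts on infinitely many copies of the domain of $H$, by permuting the copies and applying an arbitrary element of $H$ within each.

The second situation abstracts Example~\ref{ex:order}. Once a few markers are in place, a large set can be mapped to itself in only exponentially many ways.

\begin{definition}\label{def:rigid}
A group $G$ has \emph{rigid patterns} if there is a number $r$ such that the following holds for all large even $k$, with $m=k^2$. There are disjoint sets $X_1,X_2,Y_1,\dots,Y_r\subset\Omega$, where $X=X_1\cup X_2$ has size $m$ and $|Y_i|\le k$, and a family $\Pi$ of at most $3^m$ partial injections from $X$ to $X$, such that:
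\begin{quote}
If $\pi\in G$ maps each $Y_i$ onto itself, and $X'\subseteq X$ satisfies $\pi(X'\cap X_s)\subseteq X_s$ for $s=1,2$, then $\pi$ agrees with a member of $\Pi$ on some $X''\subseteq X'$ with $|X\setminus X''|\le2|X\setminus X'|$.
\end{quote}
\end{definition}

\begin{proposition}\label{prop:structure}
Let $G$ be a closed permutation group on a countably infinite set. Either $G$ has rigid patterns, or there are $d,b\ge1$ such that $G$ contains a tree group of depth $d$ and width $b$ on the whole domain, and acts on some invariant subset as a subgroup of $V_{d,b}$.
\end{proposition}

The proof is in Appendix~\ref{ap:structure}. In the language of model theory, the second alternative holds exactly for the automorphism groups of $\omega$-categorical monadically stable structures. The next lemma, proved in Appendix~\ref{ap:count}, counts the fingerprints in each case.

\begin{lemma}\label{lem:count}
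The following hold for large $n$. If $T$ is a tree group of depth $d\ge1$ and width $b$, then $\Gamma_T(n)\ge\frac1{7b}\log^{(d)}n$, and in particular $F_T(n)=e^{o(n)}$. Conversely, $\Gamma_{V_{d,b}}(n)\le\frac3b\log^{(d)}n$. If $G$ has rigid patterns, then $\log F_G(n)\ge n/20$.
\end{lemma}

\section{De-noising a hierarchy}\label{sec:alg}

Fix a tree group $T$ of depth $d\ge1$ and width $b$. Define thresholds
\[
\ell_0=n,\qquad \ell_h=\lfloor\tfrac1{10}\log\ell_{h-1}\rfloor\quad(1\le h\le d),
\]
so that $\ell_d\sim\frac1{10}\log^{(d)}n$. Given a sample, a node at depth $h$ is \emph{heavy} if it is the root or its subtree contains more than $\ell_h$ draws. It is a \emph{core} node if it and all its ancestors are heavy. A point is \emph{visible} if its node is the root or has at least one draw in its subtree; otherwise it is \emph{hidden}. A visible point need not have been observed. For example, finding a species at one site lets us name it at the other sites, and this is the source of the factor $\sqrt b$ in the rate.

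\begin{definition}
Let $x$ be a point in the subtree of a node $v$ at depth $h\ge1$. The \emph{level-$h$ context} of $x$ is the isomorphism type of that subtree with its counts, after $x$ has been marked and $N_x$ has been set to zero. Isomorphisms preserve types and slots. We write $|\rho|$ for the total count in a context $\rho$. For a node $u$ at depth $h-1$, let $C(u,\rho,j)$ be the set of points in the subtrees of children of $u$ that have level-$h$ context $\rho$ and count $j$. The pair $(\rho,j)$ is \emph{admissible} if $|\rho|+j\le\ell_h$ and a point with this context and count is visible.
\end{definition}

We call $C(u,\rho,j)$ a \emph{class} at level $h$ when $u$ is a core node and $(\rho,j)$ is admissible. The classes partition the visible points that do not belong to core nodes.

Write $\lambda_x=np(x)$. For each class $C$ we would like to minimize $\sum_{x\in C}|\lambda_x-a|$ over $a$. We replace the absolute value by a polynomial, using the following version of a classical approximation.

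\begin{lemma}\label{lem:poly}
Let $\ell\ge2$ be an integer and $L=20\ell$. For each $a\in[0,L]$ there is a polynomial $P_a(\lambda)=\sum_{r=0}^{\ell}c_r(a)(\lambda/L)^r$ such that $\sum_r|c_r(a)|\le3L\cdot6^\ell$ and
\[
\big|P_a(\lambda)-|\lambda-a|\big|=O\big(\sqrt{\lambda/\ell}+1/\ell\big)\qquad\text{for all }\lambda\in[0,L].
\]
\end{lemma}

It remains to estimate the power sums $\sum_{x\in C}\lambda_x^r$. The identity
\begin{equation}\label{eq:gt}
\lambda^r\poi(\lambda,j)=\frac{(j+r)!}{j!}\,\poi(\lambda,j+r)
\end{equation}
suggests counting the points that have the same context and $r$ more occurrences.

\begin{center}
\fbox{\parbox{6in}{
\textbf{Algorithm 1.}\\
\textbf{Input:} $n$ draws from a distribution on the points of a template.\\
\textbf{Output:} An estimate of the probability of each point.
\begin{itemize}
\item Assign $0$ to each hidden point, and $N_x/n$ to each point $x$ of a core node.
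\item For each nonempty class $C(u,\rho,j)$ at level $h$, put $\ell=\ell_h$ and $L=20\ell$. Find the value $a\in\{0,\frac1\ell,\frac2\ell,\dots,L\}$ that minimizes
\[
\widehat W(a)=\sum_{r=0}^{\ell}c_r(a)\,\frac{(j+r)!}{j!\,L^r}\,\big|C(u,\rho,j+r)\big|,
\]
and assign $a/n$ to every point of the class.
\end{itemize}}}
\end{center}

Only subtrees with $O(\log n)$ draws are ever compared. Given the table of coefficients, the algorithm therefore takes $n\,\mathrm{polylog}(n)$ operations.

\begin{proposition}\label{prop:upper}
For large $n$ and every distribution $p$, the risk of Algorithm~1 is at most $\opt_T(p,n)+O\big((b/\log^{(d)}n)^{1/2}\big)$.
\end{proposition}

Lemma~\ref{lem:poly} and Proposition~\ref{prop:upper} are proved in Appendix~\ref{ap:upper}.

\section{Hiding information in the shape}\label{sec:lower}

Both lower bounds draw $p$ at random. We exhibit an oracle that does well on every relabeling of $p$, and show that every algorithm without knowledge of $p$ does worse on average. The first bound carries out Example~\ref{ex:genus} at each level of a hierarchy, and is proved in Appendix~\ref{ap:tower}. The second carries out Example~\ref{ex:order}, and is proved in Appendix~\ref{ap:rigid}.

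\begin{proposition}\label{prop:tower}
For all $d,b\ge1$ and large $n$, we have $\err_{V_{d,b}}(n)=\Omega\big((b/\log^{(d)}n)^{1/2}\big)$.
\end{proposition}

\begin{proposition}\label{prop:rigid}
For every $C\ge1$ there is $c>0$ such that, if $G$ has rigid patterns and $n$ is large, every algorithm $A$ using at most $Cn$ samples has $\risk(A,p)\ge C\cdot\opt_G(p,n)+c$ for some $p$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rates}]
By Fact~\ref{fact:mono} we may assume that $G$ is closed, and apply Proposition~\ref{prop:structure}.

Suppose that $G$ has rigid patterns. Lemma~\ref{lem:count} and Proposition~\ref{prop:rigid} give the second case of Theorem~\ref{thm:rates}. In particular $1\le\Gamma_G(n)\le4$, and $\err_G(n)$ is at least an absolute constant. It is at most $1$, since the zero vector has error $1$. This proves Theorem~\ref{thm:main} for $G$.

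Otherwise, let $T\le G$ be the tree group given by the proposition. Fact~\ref{fact:mono} yields
\[
\err_{V_{d,b}}\le\err_G\le\err_T,\qquad \Gamma_T\le\Gamma_G\le\Gamma_{V_{d,b}}.
\]
By Propositions~\ref{prop:upper} and~\ref{prop:tower}, $\err_G(n)=\Theta\big((b/\log^{(d)}n)^{1/2}\big)$. By Lemma~\ref{lem:count}, $\Gamma_G(n)=\Theta(\frac1b\log^{(d)}n)$. This gives Theorem~\ref{thm:main} and the first case of Theorem~\ref{thm:rates}. The group $V_{d,b}$ itself realizes the pair $(d,b)$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{ap:upper}

We first bound what the oracle can achieve, then construct the polynomials, and finally compare Algorithm~1 with the oracle one class at a time.

\subsection{A lower bound on the optimal error}

Let $T_N$ denote the subgroup of $T$ that preserves the count vector $N$.

\begin{lemma}\label{lem:sym}
Let $U$ be a finite set of points and $A$ an algorithm. There is an algorithm $\bar A$ such that $\risk(\bar A,p)\le\sup_{g\in T}\risk(A,gp)$ for every $p$ supported in $U$, and such that for every $N$ supported in $U$, the vector $\bar A(N)$ is zero at hidden points and constant on each orbit of $T_N$.
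\end{lemma}

\begin{proof}
Number the children of each type at each node by $1,2,\dots$. Let $\Omega_K$ be the set of points whose path from the root uses only numbers up to $K$. Choose $K\ge n+2|U|$ with $U\subseteq\Omega_K$. The automorphisms of this truncated tree, extended so as to leave all other numbers unchanged, form a finite subgroup $H\le T$. Let
\[
A'(N)=\frac1{|H|}\sum_{g\in H}g^{-1}A(gN).
\]
By convexity $\risk(A',p)\le\max_{g\in H}\risk(A,gp)$. Also $A'(gN)=gA'(N)$ for $g\in H$, so $A'(N)$ is constant on the orbits of $H_N=H\cap T_N$.

Obtain $\bar A$ from $A'$ by assigning zero to all hidden points. This can only help outside $\Omega_K$, where $p$ vanishes. The node of a hidden point in $\Omega_K$ can be moved by $H_N$ to any of at least $K-n\ge2|U|$ empty nodes with the same parent. Hence $p$ vanishes on at least half of that point's orbit, and zero is an optimal constant on the orbit. So the error does not increase.

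Finally, each $g\in T_N$ restricts to an automorphism of the finite tree of nonempty nodes, and this restriction extends to an element of $H_N$. Thus $T_N$ and $H_N$ have the same orbits on visible points.
\end{proof}

Each class lies in one orbit of $T_N$. Indeed, if $x$ and $y$ are in the same class, there is a count-preserving isomorphism from the subtree of one child of $u$ to the subtree of a second, possibly equal, child, which takes $x$ to $y$. We extend it by its inverse on the second subtree if the children differ, and by the identity elsewhere. Writing $W_C(a)=\sum_{x\in C}|\lambda_x-a|$, we conclude that for finitely supported $p$,
\begin{equation}\label{eq:optlb}
n\cdot\opt_T(p,n)\ \ge\ \E\Big[\sum_{x\text{ hidden}}\lambda_x+\sum_{\text{classes }C}\min_aW_C(a)\Big].
\end{equation}

\subsection{The polynomial approximation}

Both here and in Appendix~\ref{ap:tower} we use the Jackson kernel
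\[
J_M(t)=\frac{3}{M(2M^2+1)}\left(\frac{\sin(Mt/2)}{\sin(t/2)}\right)^4 .
\]
Recall that $\sin^2(Mt/2)/\sin^2(t/2)=\sum_{|k|<M}(M-|k|)e^{ikt}$. It follows that $J_M$ is a nonnegative even trigonometric polynomial of degree $2M-2$, and that its averages $\langle\cdot\rangle$ over the circle satisfy
\begin{equation}\label{eq:jackson}
\langle J_M\rangle=1,\qquad \langle J_M(t)\sin^2(t/2)\rangle\le\frac{3}{2M^2}.
\end{equation}
We parametrize $[0,L]$ by $\lambda(\theta)=L\sin^2(\theta/2)$. Since $|\sin(\alpha+\beta)|\le|\sin\alpha|+|\sin\beta|$,
\begin{equation}\label{eq:sqrt}
\big|\sqrt{\lambda(\theta+t)}-\sqrt{\lambda(\theta)}\big|\le\sqrt L\,|\sin(t/2)|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $M=\lfloor\ell/2\rfloor+1$ and $f(\theta)=|\lambda(\theta)-a|\in[0,L]$. The convolution $\langle J_M(t)f(\theta+t)\rangle$ is a combination of $\cos k\theta$ for $0\le k\le\ell$, with coefficients of magnitude at most $2L$. We have $\cos k\theta=T_k(1-2\lambda/L)$, where $T_k$ is the Chebyshev polynomial, so the convolution is a polynomial $P_a$ in $\lambda=\lambda(\theta)$. The coefficients of $T_k(1-2y)$ alternate in sign, so their magnitudes sum to $T_k(3)\le6^k$. This gives the coefficient bound.

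By~\eqref{eq:sqrt}, $|f(\theta+t)-f(\theta)|\le2\sqrt{L\lambda}\,|\sin(t/2)|+L\sin^2(t/2)$. By~\eqref{eq:jackson} and the Cauchy--Schwarz inequality, the approximation error is $O(\sqrt{L\lambda}/M+L/M^2)$, as claimed.
\end{proof}

\subsection{The accuracy of the power sums}

Fix a finitely supported $p$ and a level $h$. Write $\ell=\ell_h$, $L=20\ell$ and $B=3L\cdot6^\ell$. Call a point $x$ \emph{regular} if $\lambda_x\le L$, and let $C^\circ(u,\rho,j)$ be the set of regular points in $C(u,\rho,j)$. For admissible $(\rho,j)$ and $1\le r\le\ell$, define
\[
\Delta(u,\rho,j,r)=\sum_{x\in C^\circ(u,\rho,j)}\Big(\frac{\lambda_x}{L}\Big)^r-\frac{(j+r)!}{j!\,L^r}\,\big|C^\circ(u,\rho,j+r)\big|.
\]
Both weights here are at most $1$, the second because $j+r\le2\ell$. Let $D(N)$ be the sum of $|\Delta(u,\rho,j,r)|$ over all such $(\rho,j,r)$ and all heavy nodes $u$ at depth $h-1$.

\begin{lemma}\label{lem:fluct}
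For large $n$, we have $B\cdot\E[D(N)]\le ne^{-\ell}$.
\end{lemma}

\begin{proof}
A context with $|\rho|\le\ell$ is determined by the fingerprint of the subtree in which the marked point has count one, together with a choice of one of at most $\ell+1$ observed points. Lemma~\ref{lem:count}, applied to the subtemplates, shows that there are $e^{o(\ell)}$ such fingerprints. (For subtemplates of depth zero there are polynomially many.) So there are at most $e^\ell$ triples $(\rho,j,r)$.

Suppose first that the sample size is Poisson with mean $n$, so that the counts are independent. Fix $(u,\rho,j,r)$, and split $\Delta=\sum_v\Delta_v$ according to the children $v$ of $u$. The terms are independent. Each has mean zero by~\eqref{eq:gt}, because the context of a point is independent of its count. The term $\Delta_v$ vanishes unless the subtree of $v$ has between $1$ and $2\ell$ draws. A subtree with $s\ge1$ draws has $O_T(s)$ visible points, so $|\Delta_v|=O_T(\ell)$. Let $\lambda(u)$ be the expected number of draws in the subtree of $u$. It bounds the expected number of nonempty children, and hence $\E[\Delta^2]=O_T(\ell^2)\lambda(u)$.

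The probability that $u$ is heavy is at most $\lambda(u)/\ell_{h-1}$. This is Markov's inequality, except at the root, where both sides equal $1$. By Cauchy--Schwarz,
\[
\E\big[|\Delta|\cdot\mathbf 1\{u\text{ heavy}\}\big]=O_T(\ell)\,\lambda(u)/\sqrt{\ell_{h-1}}.
\]
Summing, and using $\ell_{h-1}\ge e^{10\ell}$, gives $\E[D]=O_T(n\ell e^{-4\ell})$.

We now return to exactly $n$ draws. Adding one draw affects at most one $u$, and changes each of its terms $\Delta$ by $O_T(\ell)$. If $h\ge2$, the draw may also make $u$ heavy, which adds terms of size $O_T(\ell_{h-1})=O_T(\log n)$. So one draw changes $D$ by $O_T(e^\ell\log n)$. The two sampling models can be coupled to differ in at most $\sqrt n$ draws in expectation. Since $n\ge e^{10\ell}$, the resulting change in $\E[D]$ is $O_T(e^\ell\sqrt n\log n)=O_T(ne^{-3\ell})$. The lemma follows because $B\le60\ell e^{1.8\ell}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

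For fixed $n$ the outputs of Algorithm~1 are bounded in norm, so by continuity we may assume that $p$ has finite support. We multiply all errors by $n$ and compare with~\eqref{eq:optlb}. The hidden points contribute the same amount to both.

There are at most $n/\ell_h$ core nodes at depth $h$, so at most $(b+o(1))n/\ell_d$ points belong to core nodes. Since $\E\sum_x(N_x-\lambda_x)^2\le n$, the Cauchy--Schwarz inequality bounds the expected error on these points by $O(n\sqrt{b/\ell_d})$.

Now consider a class $C=C(u,\rho,j)$ at level $h$, with $\ell,L,B$ as above. Let $I_C$ be the number of irregular points in $\bigcup_{r=0}^\ell C(u,\rho,j+r)$. By Lemma~\ref{lem:poly}, for every $a\in[0,L]$,
\[
\big|\widehat W(a)-W_{C^\circ}(a)\big|\le\eta_C:=O\Big(\sum_{x\in C}\big(\sqrt{\lambda_x/\ell}+1/\ell\big)\Big)+B\sum_{r=1}^{\ell}|\Delta(u,\rho,j,r)|+B\,I_C .
\]
The function $W_{C^\circ}\le W_C$ has a minimizer in $[0,L]$, within $1/\ell$ of a value that the algorithm considers. The error at an irregular point $x$ is at most $\lambda_x$. Therefore the chosen value $\hat a$ satisfies
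\[
W_C(\hat a)\le\min_aW_C(a)+\frac{|C|}{\ell}+2\eta_C+\sum_{x\in C\setminus C^\circ}\lambda_x .
\]
We sum the excess over the classes at level $h$. It has three parts.

\emph{Power sums.} By Lemma~\ref{lem:fluct}, the terms involving $\Delta$ contribute at most $2ne^{-\ell}$ in expectation.

\emph{Irregular points.} An irregular point $x$ contributes only if $N_x\le2\ell$, and then it is counted in at most $\ell+1$ of the numbers $I_C$. This event has probability at most $4^\ell\,\E[2^{-N_x}]\le4^\ell e^{-\lambda_x/2}\le4^\ell e^{-10\ell}$. There are at most $n/L$ irregular points, so their expected contribution is $O(n\ell\,24^\ell e^{-10\ell})=O(ne^{-\ell})$.

\emph{Approximation.} If the classes at level $h$ contain $m$ points in all, the remaining terms sum to $O(\sqrt{mn/\ell}+m/\ell)$. For $h<d$ we have $m=O_T(n)$, and this is $O_T(n/\sqrt{\ell_h})=o(n/\sqrt{\ell_d})$. For $h=d$ the points belong to nonempty nodes of depth $d$, so $m\le bn$, and the bound is $O(n\sqrt{b/\ell_d})$ for large $n$.

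Adding up the $d$ levels gives a total excess of $O(n\sqrt{b/\ell_d})$, uniformly in $p$. \qed

\section{Proof of Proposition~\ref{prop:tower}}\label{ap:tower}

We construct a random vector $\lambda$ of \emph{intensities} on $\N^d\times[b]$, and take $p=\lambda/\|\lambda\|_1$. Throughout, $d$ and $b$ are fixed and $V=V_{d,b}$.

\subsection{Two priors with different medians}

\begin{lemma}\label{lem:pair}
For all large integers $L$ there are finitely supported probability measures $\mu_0,\mu_1$ on $[0,L]$ such that:
\begin{enumerate}
\item They have a common mean $\bar\mu\le3/b$.
\item Each $\mu_\sigma$ gives mass at least $2/3$ to a point $y_\sigma$, where $y_0=1/b$ and $y_1-y_0=\Theta(1/\sqrt{bL})$.
\item $\sum_{j\ge0}\big|\int\poi(\lambda,j)\,d(\mu_0-\mu_1)\big|\le2^{-12L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=108L$ and $Q=228L$. As before write $\lambda(\theta)=L\sin^2(\theta/2)$, and choose $\theta_0\in(0,\pi)$ with $\lambda(\theta_0)=1/b$. For $0\le k<Q$, let $\mu_\sigma$ place mass $J_M(t_k)/Q$ at $\lambda(\theta_0+t_k)$, where
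\[
t_k=\frac{\sigma}{2M}+\frac{2\pi k}{Q}.
\]
If $f$ is a polynomial of degree at most $12L$, then $J_M(t)f(\lambda(\theta_0+t))$ is a trigonometric polynomial of degree less than $Q$. Its average over the $t_k$ therefore equals its average over the circle. So $\mu_0$ and $\mu_1$ are probability measures with the same first $12L$ moments. By~\eqref{eq:jackson} and~\eqref{eq:sqrt}, their mean is at most $2/b+3L/M^2\le3/b$.

Let $y_\sigma$ be the atom with $k=0$. Its mass is at least $(1-o(1))\frac{3M}{2Q}(4\sin\frac14)^4>0.68$. Since $\lambda'(\theta_0)\sim\sqrt{L/b}$ and $|\lambda''|\le L/2$, we have $y_1-y_0\sim1/(216\sqrt{bL})$.

For the last item, expand $\poi(\lambda,j)$ in powers of $\lambda$. The terms of degree at most $12L$ cancel. What remains is at most $\sum_{k>12L}(2L)^k/k!\le\sum_{k>12L}(e/6)^k\le2^{-12L}$.
\end{proof}

Define $R_\sigma(j,a)=\int|\lambda-a|\,\poi(\lambda,j)\,d\mu_\sigma$, and let $a_\sigma(j)\in[0,L]$ minimize it over $a$. Put $j^*=1$ if $b=1$, and $j^*=0$ otherwise. Moving $a$ away from $y_\sigma$ costs more on the large atom than it can save on the others. Precisely, for large $L$,
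\begin{equation}\label{eq:gap}
R_\sigma(j^*,a)-R_\sigma(j^*,y_\sigma)\ge\Big(\tfrac23\poi(y_\sigma,j^*)-\tfrac13\max_\lambda\poi(\lambda,j^*)\Big)|a-y_\sigma|\ge\frac{|a-y_\sigma|}{15}.
\end{equation}
Indeed, the factor in parentheses tends to $\frac1{3e}$ when $b=1$, and to $\frac23e^{-1/b}-\frac13>0.07$ when $b\ge2$.

\subsection{The construction}

Set $m_0=n$. For $1\le h<d$, set $B_h=\lceil\log_2(2m_{h-1})\rceil$ and $m_h=B_h^6$. Apply Lemma~\ref{lem:pair} with
\[
L=\lceil\log m_{d-1}\rceil\le(6+o(1))\log^{(d)}n .
\]
There are three kinds of points with positive intensity.

\emph{Data.} Let $m=\lfloor n/(2b\bar\mu)\rfloor$, which lies between $n/7$ and $n$. Choose $m$ leaves, and call them and their ancestors \emph{data nodes}. By repeated splitting, arrange that each data node at depth $1\le h<d$ has between $m_h$ and $2m_h$ of these leaves below it. The data nodes at depth $d-1$ are the \emph{cells}. Each cell receives an independent uniform bit $\sigma$. The points of its chosen leaves, which we call \emph{data points}, receive independent intensities from $\mu_\sigma$.

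\emph{Markers.} Give each data node $v$ at depth $1\le h<d$ a fixed \emph{address}, a subset of $\{1,\dots,B_h\}$ that differs from the addresses of its siblings. For each $i$ in the address, place a point of intensity $iB_h^3$ in the subtree of a fresh child of $v$. If $d=1$ there are no markers. Otherwise, their number and total intensity are at most $\sum_h(n/m_h)B_h^5=o(n/L^2)$.

\emph{Ballast.} Place one more point in the subtree of a fresh child of the root. Its intensity is fixed so that $\E\|\lambda\|_1=n+n^{2/3}$, and is thus at least $n/3$.

\medskip

Take an infinite sequence of draws from $p$. Let $N'$ count the first $n$ of them, and let $N$ count an initial segment whose length is Poisson with mean $\|\lambda\|_1$. Given $\lambda$, the counts $N_x$ are independent Poisson variables with means $\lambda_x$. Because $\mu_0$ and $\mu_1$ have the same mean, both $\|\lambda\|_1$ and $|N|$ have variance $O(nL)$. Let $\mathcal G$ be the event that both lie in $[n,n+2n^{2/3}]$, and that in each of $N$ and $N'$ the set of points with count above $\sqrt n$ is exactly the ballast. By Chebyshev and Chernoff bounds, $\mathcal G$ fails with probability $O(Ln^{-1/3})$.

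The \emph{ideal rule} is told the bit $\sigma$ of each cell. It estimates the intensity of a data point $x$ by $a_\sigma(N_x)$ if $x$ is visible, and by zero otherwise. Let $R^*$ be its expected total error on the data points, given the sample $N$.

\subsection{The oracle matches the ideal rule}

Consider the following algorithm $A^*$, which depends on the addresses and the bits. For each node at depth $1\le h<d$, it rounds the numbers $N_x/B_h^3$ in that node's subtree to the nearest integer, and reads the set of nonzero results as an address. It assigns $N_x/n$ to any point with $N_x>\sqrt n$. It assigns $a_\sigma(N_x)/n$ to any other visible point $x$ whose ancestors spell out the sequence of addresses of a cell with bit $\sigma$. All remaining points get zero. This algorithm commutes with $V$, so $\opt_V(p,n)\le\risk(A^*,p)$.

Run $A^*$ on $N$. Below a data node at depth $1\le h<d$ there are $O_V(B_h^6)$ points of positive intensity. The node's own markers have intensity at most $B_h^4$, and the other points have intensity at most $B_h$. By Chernoff bounds, all of their counts are within $B_h^3/4$ of their intensities, except with probability $O_V(B_h^6)e^{-\Omega(B_h^2)}=o(1/L^2)$. In that case the address is read correctly. On $\mathcal G$, a misread address costs at most $L$ per data point. Each marker's leaf costs at most the marker's intensity plus $bL$, and the ballast's leaf costs $O(\sqrt n+bL)$ in expectation. Hence
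\[
\E\big[\mathbf 1_{\mathcal G}\,\|nA^*(N)-\lambda\|_1\big]\le R^*+o(n/L).
\]

On $\mathcal G$, the samples $N$ and $N'$ differ in at most $2n^{2/3}$ draws. Each draw affects the output only in the subtree of one child of the root, and so changes $nA^*$ by $\mathrm{polylog}(n)$. Also $\|np-\lambda\|_1\le2n^{2/3}$ on $\mathcal G$. Off $\mathcal G$, the error of $A^*(N')$ is $O(bL)$. We conclude that
\begin{equation}\label{eq:oracle}
n\cdot\E[\opt_V(p,n)]\le R^*+o(n/L).
\end{equation}

\subsection{Every algorithm falls short of the ideal rule}

Suppose that $\risk(A,q)\le\opt_V(q,n)+\eps$ for all $q$. All our distributions $p$ are supported in one finite set $U$. Apply Lemma~\ref{lem:sym} to the tree group of the path template, which is contained in $V$. Since $\opt_V$ is constant on $V$-orbits, we obtain $\bar A$ that vanishes on hidden points and has $\risk(\bar A,p)\le\opt_V(p,n)+\eps$.

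Estimate $\lambda$ by $n\bar A(N')$ if $|N|\ge n$, and by zero otherwise. When $|N|\ge n$, the sample $N'$ is a uniformly random subsample of $N$. Averaging over the subsample gives an estimator $\hat\lambda(N)$ that vanishes on the points hidden in $N$, and satisfies
\begin{equation}\label{eq:learner}
\E\|\hat\lambda-\lambda\|_1\le n\,\E[\risk(\bar A,p)]+\E\big|\|\lambda\|_1-n\big|+n\Pr[|N|<n]\le R^*+n\eps+o(n/L),
\end{equation}
where we used~\eqref{eq:oracle}.

Fix a data point $x$, let $\sigma$ be the bit of its cell, and let $z$ be the vector of all counts other than $N_x$. Given $\sigma$, the vector $z$ is independent of $(\lambda_x,N_x)$; call its law $Q_\sigma$. The laws $Q_0$ and $Q_1$ differ only on the data points of this cell. By Lemma~\ref{lem:pair}, $\|Q_0-Q_1\|_1\le2bm_{d-1}2^{-12L}=o(1)$. The expected error of $\hat\lambda$ at $x$ exceeds that of the ideal rule by
\[
\frac12\sum_{\sigma}\sum_zQ_\sigma(z)\sum_{j}\Big(R_\sigma\big(j,\hat\lambda_x(z,j)\big)-R_\sigma\big(j,a_\sigma(j)\big)\Big),
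\]
where $j$ runs over the values of $N_x$ that make $x$ visible. Every term is nonnegative.

Let $Z$ be the set of $z$ for which $j=j^*$ is included. If $b=1$, this is every $z$. If $b\ge2$, it is the event that another point of the same leaf is observed, and so
\[
Q_0(Z)\ge1-\exp\big(-\tfrac23(b-1)(1-e^{-1/b})\big)\ge1-e^{-2/9}>\tfrac16 .
\]
Keeping only the terms with $j=j^*$ and applying~\eqref{eq:gap}, the excess at $x$ is at least
\[
\frac12\sum_{z\in Z}\min\{Q_0(z),Q_1(z)\}\cdot\frac{y_1-y_0}{15}=\Omega\big(1/\sqrt{bL}\big).
\]
There are $mb\ge nb/7$ data points, so $\E\|\hat\lambda-\lambda\|_1\ge R^*+\Omega(n\sqrt{b/L})$. Comparing with~\eqref{eq:learner} gives $\eps=\Omega(\sqrt{b/L})$, as required. \qed

\section{Proof of Proposition~\ref{prop:rigid}}\label{ap:rigid}

Let $w=1000\,C^{3/2}$, let $K$ be a sufficiently large constant depending only on $C$, and put $\omega=w\sqrt K$, so that $2\omega<K$. Take the sets of Definition~\ref{def:rigid} for the largest even $k$ with $m=k^2\le n/(8K)$. Draw the intensities $\lambda_x$ independently and uniformly from $[K,2K]$ for $x\in X_1$, and from $[3K,4K]$ for $x\in X_2$. The points of $Y_i$ are markers, with intensity $in^{1/4}$. One further ballast point brings the total to exactly $n$, and its intensity is at least $n/3$. Let $p=\lambda/n$. As before, we multiply all errors by $n$.

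\subsection{The error without prior knowledge}

Fix $x\in X$, and let $\delta=K/(2\lceil\sqrt{CK}\rceil)$, which lies between $\frac14\sqrt{K/C}$ and $\frac12\sqrt{K/C}$. The range of $\lambda_x$ splits into an even number of intervals of length $\delta$, and hence into pairs of values at distance $\delta$. Reveal the pair containing $\lambda_x$, along with the other intensities on $X$. Two equally likely distributions remain, and they differ only at $x$ and at the ballast. Bounding KL divergence by $\chi^2$ divergence, the KL divergence between the two laws of $Cn$ draws is at most $C\delta^2(1/K+3/n)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, so the expected error at $x$ is at least $\delta/4$. Thus every algorithm $A$ using at most $Cn$ samples satisfies
\begin{equation}\label{eq:blind}
n\cdot\E[\risk(A,p)]\ge\frac m{16}\sqrt{K/C}.
\end{equation}

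\subsection{The error of the oracle}

Call $\lambda$ \emph{generic} if, for each $\pi\in\Pi$, fewer than $m/w^2$ points $x$ in the domain of $\pi$ satisfy $\pi x\ne x$ and $|\lambda_{\pi x}-\lambda_x|\le2\omega$. Each pair $\{x,\pi x\}$ meets at most two others. So if $\lambda$ is not generic, some $\pi\in\Pi$ has at least $m/(3w^2)$ disjoint pairs of this kind. Disjoint pairs are independent, and each is this close with probability at most $4\omega/K$. By a union bound over $\pi$ and the set of pairs, $\lambda$ fails to be generic with probability at most
\[
3^m\cdot2^m\cdot(4w/\sqrt K)^{m/(3w^2)}\le2^{-m},
\]
provided that $K$ is large enough. Fix a generic $\lambda$.

Given counts $N$, say that $f\in G$ is \emph{consistent} if $|N_{fy}-\lambda_y|\le n^{1/4}/4$ for every marker $y$. Say that $f$ \emph{matches} $x\in X$ if $|N_{fx}-\lambda_x|\le\omega$. The oracle picks a consistent $f$ with the largest number of matches. It assigns $\lambda_x/n$ to $fx$ for each matched $x$, and the empirical frequency to every other point. If no $f$ is consistent, it returns the empirical distribution.

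Suppose that the $n$ draws come from $gp$, for an arbitrary $g\in G$. With probability $1-o(1)$, the ballast is drawn more than $n/4$ times, and $|N_{gy}-\lambda_y|\le n^{1/4}/4$ for all other points $y$. Assume that this holds. Then $g$ is consistent, and $\pi=g^{-1}f$ maps each $Y_i$ onto itself. A point $x$ matched by $f$ has $0<N_{fx}\le5K$, so $\pi x\in X$.

Let $Z$ be the number of points of $X$ that $g$ does not match. By Chebyshev's inequality, $\E[Z]\le4m/w^2$. Let $X'$ be the set of $x$ such that $f$ matches $x$ and $g$ matches $\pi x$. Since $f$ has at least as many matches as $g$, we have $|X\setminus X'|\le2Z$. For $x\in X'$, both $\lambda_x$ and $\lambda_{\pi x}$ are within $\omega$ of $N_{fx}$. They therefore differ by at most $2\omega<K$, so $x$ and $\pi x$ lie in the same part $X_s$. By Definition~\ref{def:rigid} and genericity, all but $4Z+m/w^2$ points $x\in X$ are matched by $f$ and fixed by $\pi$. For these points the oracle's answer at $gx$ is exact.

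For any other $y\in X$, the scaled answer at $gy$ is within $\omega$ of $N_{gy}$, so the error there is at most $\omega+|N_{gy}-\lambda_y|$. The expected number of such points is at most $17m/w^2$, and $\E\sum_{y\in X}(N_{gy}-\lambda_y)^2\le4Km$. By Cauchy--Schwarz their expected total error is at most
\[
\frac{17m}{w^2}\,\omega+\sqrt{\frac{17m}{w^2}\cdot4Km}\ \le\ \frac{26m\sqrt K}{w}.
\]
The markers, the ballast and the exceptional events contribute $o(n)$. These bounds are uniform in $g$, so by the choice of $w$,
\[
Cn\cdot\E[\opt_G(p,n)]\le\frac m{32}\sqrt{K/C}+o(n).
\]
Subtract this from~\eqref{eq:blind}, and recall that $m/n\to1/(8K)$. The expectation of $\risk(A,p)-C\cdot\opt_G(p,n)$ is at least $1/(300\sqrt{CK})$ for large $n$, and some $p$ attains at least this value. \qed

\section{Proof of Proposition~\ref{prop:structure}}\label{ap:structure}

\subsection{Results from model theory}

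A closed group with finitely many orbits on $\Omega^s$ for every $s$ is the automorphism group of an $\omega$-categorical structure $\mathcal M$ on $\Omega$, whose relations are these orbits. The structure is \emph{monadically stable} if its theory remains stable under every expansion by unary predicates. Every countable elementary extension of $\mathcal M$ is isomorphic to $\mathcal M$, so the countable configurations below can be found in $\Omega$ itself. We use three known results about such $\mathcal M$.

\begin{fact}[Bodor~\cite{Bod}, Theorems 1.1 and 1.2, refining Lachlan~\cite{Lac92}]\label{fact:bodor}
Let $\mathcal H$ be the smallest class of permutation groups that contains those with finite domain and is closed under isomorphism, finite direct products acting on disjoint unions, the operation $H\mapsto H\wr\Sym(\N)$, and passage to supergroups of finite index. Then $\mathcal H$ is the class of automorphism groups of finite or countable $\omega$-categorical monadically stable structures.
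\end{fact}

\begin{fact}[Baldwin and Shelah~\cite{BS85}, Lemma 4.2.6, in the form of~\cite{Bra}, Theorem 2.1]\label{fact:grid}
If $\mathcal M$ is stable but not monadically stable, then it contains a \emph{grid}. That is, there are distinct points $\alpha_i,\beta_j,\gamma_{ij}$ for $i,j\in\N$, and a ternary relation $E$ definable with parameters, such that $E(\alpha_i,\beta_j,\gamma_{i'j'})$ holds exactly when $(i,j)=(i',j')$.
\end{fact}

\begin{fact}[Simon~\cite{Sim21}]\label{fact:order}
If $\mathcal M$ is unstable, then it contains a \emph{half graph}. That is, there are points $\alpha_i,\beta_j$ for $i,j\in\N$, and a binary relation $E$ definable with parameters, such that $E(\alpha_i,\beta_j)$ holds exactly when $i\le j$.
\end{fact}

The textbook form of Fact~\ref{fact:order} allows each $\beta_j$ to be a tuple~\cite[Chapter II]{She90}. For completeness we derive the form above from it. In an elementary extension, take an indiscernible sequence $(\alpha_i,\bar\beta_i)_{i\in\mathbb Q}$ witnessing the tuple version. The sequence $(\alpha_i)_{i\ne0}$ is indiscernible, but not over $\bar\beta_0$. Add the coordinates of $\bar\beta_0$ as parameters one at a time, and stop at the first coordinate $\beta$ that destroys indiscernibility. The truth of a formula over these parameters, on an increasing tuple from the sequence, depends only on how many of its indices are negative. So some formula changes value when a single index crosses zero. Freeze its other arguments at indices outside $[-1,1]$, and regard $\beta$ as a variable. After negating if necessary, we have a relation $E$ such that for $0<|i|<1$, the statement $E(\alpha_i,\beta)$ holds exactly when $i<0$. This part of the sequence is indiscernible over the parameters of $E$. Hence every cut of every finite subsequence is defined by some $E(\cdot,\beta')$, and compactness gives the half graph.

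\subsection{Groups outside $\mathcal H$ have rigid patterns}

Let $G\notin\mathcal H$ be closed. We claim that there is a finite set $P$, and a half graph or grid whose relation $E$ is invariant under the pointwise stabilizer $G_P$. If $G$ has finitely many orbits on every $\Omega^s$, this follows from the three facts. Otherwise, consider the least $s$ for which there are infinitely many orbits on $\Omega^{s+1}$. For some set $P$ of at most $s$ points, $G_P$ has infinitely many orbits on $\Omega$. Choose all $\alpha_i$ and $\beta_j$ in distinct orbits, and let $E=\bigcup_{i\le j}G_P\alpha_i\times G_P\beta_j$. This is a half graph, proving the claim.

By passing to subsequences, interleaved in the case of a half graph, we may assume that all points of the configuration are distinct and outside $P$. Make each point of $P$ a singleton marker set $Y_i$. Any $\pi\in G$ that preserves the marker sets then preserves $E$.

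For a grid, add the marker sets $\{\alpha_1,\dots,\alpha_k\}$ and $\{\beta_1,\dots,\beta_k\}$. Take $X_1=\{\gamma_{ij}:i,j\le k\}$ and $X_2=\emptyset$. If $\pi\alpha_i=\alpha_{i'}$, $\pi\beta_j=\beta_{j'}$ and $\pi\gamma_{ij}\in X$, then $\pi\gamma_{ij}=\gamma_{i'j'}$. So we may take $X''=X'$, and let $\Pi$ consist of the $(k!)^2\le3^m$ maps that permute rows and columns.

For a half graph, take $X_1=\{\alpha_i:i\le m/2\}$ and $X_2=\{\beta_i:i\le m/2\}$. Given $\pi$ and $X'$, let $I$ be the set of $i$ with both $\alpha_i,\beta_i\in X'$, and let $X''=\{\alpha_i,\beta_i:i\in I\}$. Then $|X\setminus X''|\le2|X\setminus X'|$. For $i\in I$, write $\pi\alpha_i=\alpha_{f(i)}$ and $\pi\beta_i=\beta_{f'(i)}$. Since $\pi$ preserves $E$, any $i<j$ in $I$ satisfy
\[
f(i)\le f'(i)<f(j)\le f'(j).
\]
Thus $f$ and $f'$ are increasing, and the restriction of $\pi$ to $X''$ is determined by the three sets $I$, $f(I)$ and $f'(I)$. There are at most $8^{m/2}\le3^m$ possibilities, and we let $\Pi$ consist of these.

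\subsection{Groups in $\mathcal H$ are hierarchies}

Assign a pair $(d,b)$ to each construction of a group in $\mathcal H$. A group on a finite set of $b$ points gets $(0,b)$. A direct product with infinite domain gets the lexicographically largest pair among its factors. A wreath product increases $d$ by one, and passing to a supergroup of finite index changes nothing.

A group with pair $(d,b)$ contains a tree group of depth $d$ and width $b$. To see this, represent a finite set by a root with $b$ slots, a direct product by merging the roots of the templates, and a wreath product by adding a new root above the old one.

We show by induction on $d$ that a group $G$ with pair $(d,b)$ acts on some invariant subset as a subgroup of $V_{d,b}$. This is trivial for $d=0$, so let $d\ge1$. Following the construction, we see that $G$ has a closed subgroup of finite index of the form
\[
K=1_{\Omega_0}\times\big(H_1\wr\Sym(\N)\big)\times\dots\times\big(H_s\wr\Sym(\N)\big),
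\]
where $\Omega_0$ is finite, each $H_i\in\mathcal H$, and $H_1$ has pair $(d-1,b)$. Call the copies of the domains of the $H_i$ \emph{blocks}.

First, $K$ is normal in $G$. The intersection $K'$ of its conjugates is closed and of finite index in $K$, and is therefore open in $K$. So $K'$ contains every element of $K$ that fixes a certain finite set pointwise. Any element of $K$ supported on finitely many blocks is conjugate in $K$ to such an element, and hence lies in $K'$. These elements are dense in $K$, so $K'=K$.

Next, the blocks can be recovered from $K$: two points $x,y$ lie in a common block exactly when the orbit $K_xy$ of $y$ under the stabilizer of $x$ is disjoint from one of its $K$-translates. If they share a block, then $K_xy$ lies in that block, which can be moved off itself. If $y\in\Omega_0$, the orbit is a fixed point. In the remaining case, $K_xy$ contains all of $Ky$ outside at most one block, so any two translates meet. Since $G$ normalizes $K$, it follows that $G$ permutes the blocks.

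Let $\Delta$ be a block of the first wreath factor. Its setwise stabilizer in $G$ induces on $\Delta$ a group containing $H_1$ with finite index, and this group has pair $(d-1,b)$. By induction, it acts as a subgroup of $V_{d-1,b}$ on an invariant set $\Delta'\subseteq\Delta$. Choose $g_1,g_2,\dots\in G$ so that the sets $g_i\Delta$ list the $G$-orbit of $\Delta$ without repetition, and use $g_i$ to identify $g_i\Delta'$ with $\Delta'$. For each $g\in G$ and each $i$, there is a unique $j$ such that $g_j^{-1}gg_i$ stabilizes $\Delta$. Hence $\bigcup_ig_i\Delta'$ is invariant, and $G$ acts on it as a subgroup of $V_{d-1,b}\wr\Sym(\N)=V_{d,b}$. \qed

\section{Proof of Lemma~\ref{lem:count}}\label{ap:count}

\noindent\textbf{Tree groups.}
For a template vertex $\tau$ and $0<t\le1$, let $Z_\tau=\sum_\phi e^{-t|\phi|}$, where $\phi$ ranges over the fingerprints of a subtree of type $\tau$. Such a fingerprint consists of counts in the $b_\tau$ slots of $\tau$, together with a finite multiset of nonempty fingerprints for each child type $\tau'$. So $Z_\tau$ is the product of $(1-e^{-t})^{-b_\tau}$ and a factor $(1-e^{-t|\phi|})^{-1}$ for each nonempty fingerprint $\phi$ of each child type. Using $-\log(1-y)\le y/(1-y)$ and $1-e^{-t}\ge t/2$, we get
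\[
\log Z_\tau\le b_\tau\log\frac2t+\frac2t\sum_{\tau'}Z_{\tau'}.
\]
At depth $d$ this gives $Z_\tau\le(2/t)^b$. By induction, $Z_\tau\le\exp^{(i)}(O_T(t^{-b-1}))$ at depth $d-i$ for $i\ge1$. Since $F_T(n)\le e^{nt}Z_{\mathrm{root}}$, for small $t$ we have
\[
\log F_T(n)\le nt+\exp^{(d-1)}(t^{-b-2}).
\]
Take $t=(\log^{(d-1)}\sqrt n)^{-1/(b+2)}$, so that the second term is $\sqrt n\le nt$. Then $\Gamma_T(n)\ge\log\frac1{2t}\ge\frac1{7b}\log^{(d)}n$ for large $n$.

\medskip
\noindent\textbf{The groups $V_{d,b}$.}
Write $F_d$ and $\Gamma_d$ for the quantities associated with $V_{d,b}$. Let $q=\lfloor(n/b)^{1/(b+1)}\rfloor$. There are between $q^b/b!$ and $q^b$ fingerprints of a single leaf with all counts in $\{1,\dots,q\}$. Each subset of them gives a different fingerprint for $V_{1,b}$, of size at most $n$. Hence $\log F_1(n)=\Omega_b(n^{b/(b+1)})$, and $\Gamma_1(n)\le\frac{\log n}{b+1}+O_b(1)$.

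For $d\ge2$, let $s=\lceil\log^3n\rceil$ and $k=\lfloor n/s\rfloor$. Placing fingerprints of size at most $s$ under $k$ children of the root shows that $F_d(n)\ge F_{d-1}(s)^k/k!$. Moreover, $\log F_{d-1}(s)\ge\log F_1(s)=\Omega_b(\log^{3/2}n)$, which dominates $\log k$. Therefore $\log F_d(n)\ge\frac n{2s}\log F_{d-1}(s)$, and so
\[
\Gamma_d(n)\le\Gamma_{d-1}\big(\lceil\log^3n\rceil\big)+1 .
\]
The cube costs a factor of $3$ when $d=2$, and a factor of $1+o(1)$ at each later step. Thus $\Gamma_d(n)\le\frac{3+o(1)}{b+1}\log^{(d)}n$, which proves the second claim.

\medskip
\noindent\textbf{Rigid patterns.}
Give the points of $X_1$ arbitrary counts in $\{1,\dots,6\}$, those of $X_2$ arbitrary counts in $\{7,\dots,12\}$, and those of $Y_i$ the count $12+i$. This yields $6^m$ count vectors, each of total at most $13m$ for large $m$. An element of $G$ that takes one of them to another preserves $X_1$, $X_2$ and every $Y_i$, so it agrees on all of $X$ with a member of $\Pi$. Each orbit therefore contains at most $3^m$ of these vectors, and $F_G(13m)\ge2^m$. Since $m$ may be any large even square, $\log F_G(n)\ge n/20$ for large $n$. \qed

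\end{document}
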